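# A Sharp Covariance Threshold for Small-Ball Clustering of Gaussian Curves, and Conditional Hazard Estimation without a Joint Concentration Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Limit theorems for kernel estimators with quasi-associated functional data assume both a decay rate for the covariance coefficient $\lambda_k$ and a bound on the probability that two curves fall in the same small ball. We ask when the first hypothesis makes the second unnecessary. We treat stationary Gaussian regressors of infinite rank, at centres whose standardized scores have bounded mean square, a class that contains almost every curve. Visits to small balls cannot cluster if $\sum_k(\log\lambda_k)^2/k^2=\infty$. For every monotone rate that makes this series converge, they can cluster at the mean curve. Thus the rate $e^{-\sqrt k}$ suffices, and $e^{-k^a}$ with $a<1/2$ does not. If the series diverges and $\lambda_k$ decays faster than every power, the conditional distribution and hazard estimators are asymptotically normal under smoothness and undersmoothing conditions, with no joint concentration hypothesis. On the other side of the threshold, the usual confidence intervals can have arbitrarily small coverage.

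**Keywords:** conditional hazard function; quasi-association; functional data; small ball probability; clustering

**MSC:** 62G20; 62G15; 60G15; 60G10

## 1. Introduction

A functional kernel estimator uses only the sample curves $R_i$ that lie in a small ball $B(r,h)$. For a time series, its variance depends on whether these curves arrive singly or in runs. This is measured by

$$\phi_r(h)=\mathbb P(\|R_0-r\|\le h),\qquad \Psi_k(r,h)=\mathbb P(\|R_0-r\|\le h,\ \|R_k-r\|\le h).$$

Runs are normally excluded by assumption. Under strong mixing, Ref. [2] uses $\Psi_k=O(\phi_r^{1+\epsilon})$ and Ref. [3] uses $\Psi_k=O(\phi_r^2)$. The latter condition also appears in regression of infinite order [7] and in the recent spatio-temporal study [8]. The martingale approach of [9] instead makes assumptions on the small ball probabilities given the past.

Quasi-association was studied for real random fields in [4] and carried to Hilbert spaces in [5]. In this setting, asymptotic normality was obtained for regression in [6], and for the conditional hazard by Daoudi, Chikr Elmezouar and Alshahrani [1]. Ref. [1] has two dependence hypotheses: (P5), that $\lambda_k$ decays exponentially, and (P6), that $\sup_k\Psi_k=O(\phi_r^2)$. It illustrates its results with a Gaussian moving average.

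For Gaussian curves, (P5) and (P6) are statements about the same covariances. *How fast must $\lambda_k$ decay for (P6) to be dispensable?* The question matters because (P6) already fails for a moving average of two independent Gaussian curves of infinite rank (Section 5).

We answer it for Gaussian regressors of infinite rank and for centres in a class $\mathcal R$ of full measure. We show that clustering forces $R_k=TR_0$, where $Tr=r$ and $T^*T-I$ is Hilbert–Schmidt. We then show that the exact condition on the decay rate which excludes this is

$$\sum_{k\ge1}\frac{(\log\lambda_k)^2}{k^2}=\infty. \tag{1}$$

The series is taken to diverge if some $\lambda_k$ vanishes. As a consequence, in this Gaussian setting (P6) can be deleted and (P5) weakened to $\lambda_k=O(e^{-a\sqrt k})$. To our knowledge, neither the description of the clusters nor the threshold has appeared before.

Several ingredients are classical. Exponential tilting of Gaussian small balls goes back to [10]; see also [11–13]. The link between clusters and periodic points is well known in finite-dimensional dynamics [14], and our Hilbert–Schmidt condition is of Feldman–Hájek type. Weighted shifts with invariant Gaussian measures are standard in linear dynamics [15]. Upper bounds on their correlations are given in [16], whereas we need a lower bound. We also use the fact, familiar from filtering [17], that adding the same positive matrix to two others brings them closer.

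Section 2 gives the model and Section 3 the main results. Section 4 concerns confidence bands, Section 5 gives two examples, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Model and Estimators

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space with orthonormal basis $(e_j)$. Let $W_i=(R_i,S_i)$, $i\in\mathbb Z$, be strictly stationary in $\mathcal H\times\mathbb R$. Writing $W_i^a$ for the coordinates of $W_i$, put

$$\lambda_{i,j}=\sum_{a,b}|\mathrm{Cov}(W_i^a,W_j^b)|,\qquad \lambda_k=\sum_{|j|\ge k}\lambda_{0,j}.$$

The sequence is *quasi-associated* if each of its finite-dimensional coordinate projections, with its own coefficients, satisfies

$$|\mathrm{Cov}(f(W_i,i\in I),g(W_j,j\in J))|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\lambda_{i,j} \tag{2}$$

for disjoint finite $I,J$ and bounded Lipschitz $f,g$. Then (2) holds for $(W_i)$ itself, with Lipschitz constants taken for the sum of the norms [6] (Lemma 3.1). Gaussian vector sequences and square-integrable associated sequences are quasi-associated [18].

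Let $F^r$, $f^r$ and $Z^r=f^r/(1-F^r)$ be the conditional distribution function, density and hazard of $S_0$ given $R_0=r$. With $K_i=K(\|R_i-r\|/h_K)$ and sums over $1\le i\le n$, the estimators are

$$\hat F^r(s)=\frac{\sum K_iH\big(\frac{s-S_i}{h_H}\big)}{\sum K_i},\qquad \hat f^r(s)=\frac{\sum K_iH'\big(\frac{s-S_i}{h_H}\big)}{h_H\sum K_i},\qquad \hat Z^r=\frac{\hat f^r}{1-\hat F^r}.$$

We drop $r$ and $s$ when they are fixed. With $\nu_n=\sum K_i^2/(\sum K_i)^2$, the plug-in variances appropriate to independent data are

$$\hat V_F=\nu_n\hat F(1-\hat F),\qquad \hat V_Z=\frac{\nu_n\hat Z}{h_H(1-\hat F)}\int H'^2 .$$

We say that $(R_i)$ *clusters at $r$ at lag $k\ge1$* if $\limsup_{h\to0}\Psi_k(r,h)/\phi_r(h)>0$.

## 3. Clustering and Asymptotic Normality of the Kernel Estimators

### 3.1. Assumptions and Background

The letters $c,C$ denote positive constants that do not depend on $h$, $n$ or the lag.

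**(H1)** $(R_i)$ is a centred Gaussian sequence. The covariance operator $\Gamma$ of $R_0$ is injective, with eigenvalues $\ell_1\ge\ell_2\ge\dots>0$ and orthonormal eigenvectors $\psi_j$. The centre $r$ belongs to

$$\mathcal R=\Big\{r\in\mathcal H:\ \sup_N\frac1N\sum_{j\le N}z_j^2<\infty\Big\},\qquad z_j=\langle r,\psi_j\rangle/\sqrt{\ell_j}.$$

**(H2)** $(W_i)$ is quasi-associated, $\lambda_1<\infty$, and $\lambda_k=O(k^{-a})$ for every $a>0$.

**(H3)** Given $(R_0,R_k)$, the response $S_0$ has a density bounded by $C$, for all $k\ge1$. Moreover, $f^r(s)>0$, $0<F^r(s)<1$, and there are $b_1,b_2>0$ such that, for $x$ near $r$ and all $y$,

$$|f^x(y)-f^r(s)|+|F^x(y)-F^r(s)|\le C(\|x-r\|^{b_1}+|y-s|^{b_2}).$$

**(H4)** $H$ is a distribution function with a bounded Lipschitz density, and $\int|y|^{b_2}H'(y)dy<\infty$. The kernel $K$ vanishes outside $[0,1]$. On $[0,1]$ it is Lipschitz and satisfies $c(1-x)^p\le K(x)\le C(1-x)^p$ for some integer $p\ge0$.

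**(H5)** Let $\omega=1$ when estimating $F$, and $\omega=h_H$ when estimating $Z$. With $\beta_n=h_K^{b_1}+h_H^{b_2}$,

$$h_K,h_H\to0,\qquad h_H\ge\phi_r(h_K)^C,\qquad n\omega\phi_r(h_K)\to\infty,\qquad n\omega\phi_r(h_K)\beta_n^2\to0 .$$

The proofs use the following objects. Let $\mathcal G$ be the closed span in $L^2(\mathbb P)$ of the variables $\langle R_i,x\rangle$. Define $A_i:\mathcal G\to\mathcal H$ by $A_i^*x=\langle R_i,x\rangle$. Then $A_iA_i^*=\Gamma$, each $A_i$ has dense range, and $\|A_iA_j^*\|_{HS}\le\lambda_{i,j}$. For $t>0$ put

$$P_i=I+tA_i^*A_i,\qquad P_i[g]=\langle P_ig,g\rangle,\qquad m_i=tA_i^*(I+t\Gamma)^{-1}r,\qquad a_j=\frac{t\ell_j}{1+t\ell_j},$$

$$\Pi_k(t)=\Big(\frac{\det P_0}{\det\frac12(P_0+P_k)}\Big)^{1/2},\qquad D_k(t)=\min_{g\in\mathcal G}\big(P_0[g-m_0]+P_k[g-m_k]\big).$$

For a fixed lag $k$, let

$$\gamma_j^\pm(t)=\log\sup_{E\subset\mathcal G,\ \dim E=j}\ \min_{0\ne g\in E}\Big(\frac{P_k[g]}{P_0[g]}\Big)^{\pm1}.$$

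When a small radius $h$ is given, we write $\phi=\phi_r(h)$ and let $t=t(h)$ solve

$$h^2=\sum_j\ell_j(1-a_j)\{1+z_j^2(1-a_j)\}. \tag{3}$$

The right side decreases continuously to $0$ as $t\to\infty$, so $t(h)\to\infty$ as $h\to0$. Finally, set $U_i=\frac t2(h^2-\|R_i-r\|^2)$. Then $R_i\in B(r,h)$ exactly when $U_i\ge0$.

### 3.2. Brief Comments on the Conditions

The class $\mathcal R$ contains the Cameron–Martin space. By the law of large numbers, $\mathbb P(R_0\in\mathcal R)=1$. Hypothesis (P5) of [1] implies both (1) and the decay required in (H2).

The first part of (H3) holds in any additive regression model whose errors are independent of the regressors and have a bounded density. In (H4), $p=0$ gives the kernels assumed in [1], and $p=1$ includes the quadratic kernel used in its simulations. Assumption (H5) can always be met: take $h_H=h_K$ with $n\omega\phi_r(h_K)=\log(1/h_K)$. Nothing is assumed about $\Psi_k$.

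### 3.3. The Structure of Clusters

**Theorem 1.** *Assume (H1) and fix $k\ge1$.*

*(i) If $(R_i)$ clusters at $r$ at lag $k$, there is a bounded invertible operator $T$ such that $R_k=TR_0$ almost surely, $T^*T-I$ is Hilbert–Schmidt, and $Tr=r$.*

*(ii) Conversely, suppose that $R_k=TR_0$ with $T$ bounded and invertible, and that $T^*T-I$ is Hilbert–Schmidt with eigenvalues $\kappa_j$. Then, with $\eta_j$ independent standard normal variables,*

$$\lim_{h\to0}\frac{\Psi_k(0,h)}{\phi_0(h)}=\mathbb E\min(1,e^{-\Delta_k})>0,\qquad \Delta_k=\frac12\sum_j\{\kappa_j\eta_j^2-\log(1+\kappa_j)\}.$$

The limit equals one minus the total variation distance between $\bigotimes_j\mathcal N(0,1)$ and $\bigotimes_j\mathcal N(0,(1+\kappa_j)^{-1})$.

**Proof of Theorem 1.** We use three lemmas.

**Lemma 1.** *Assume (H1). Let $\vartheta\ge0$ be a Borel function vanishing on $(-\infty,0)$, with $I(\vartheta)=\int\vartheta(v)e^{-v}dv<\infty$. Then $\mathbb E\vartheta(U_0)/\phi\to I(\vartheta)$ as $h\to0$. Moreover, for small $h$, uniformly in $\vartheta$ and $k$,*

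$$\mathbb E\vartheta(U_0)\le C\phi I(\vartheta),\qquad \mathbb E\vartheta\Big(\frac{U_0+U_k}2\Big)\le C\phi I(\vartheta)\,\Pi_k(t)\,e^{-D_k(t)/4}.$$

**Lemma 2.** *Under (H1), each $\gamma_j^\pm(t)$ is nonnegative and nondecreasing in $t$, with a limit $\gamma_j^\pm\in[0,\infty]$, and*

$$\Pi_k(t)^{-2}=\prod_j\cosh\big(\gamma_j^+(t)/2\big)\cosh\big(\gamma_j^-(t)/2\big).$$

**Lemma 3.** *In the setting of (ii), with $r=0$, the law of $(U_0,U_0-U_k)$ given $U_0\ge0$ converges to that of $(\mathcal E,\Delta_k)$, where $\mathcal E$ is standard exponential and independent of $\Delta_k$.*

Since $\Psi_k\le\mathbb P(U_0+U_k\ge0)$, Lemmas 1 and 2 show that clustering gives a sequence $t\to\infty$ along which $D_k(t)$ is bounded and $\Pi_k(t)$ is bounded below. By monotone convergence,

$$\sum_j\{(\gamma_j^+)^2+(\gamma_j^-)^2\}<\infty. \tag{4}$$

In particular, $e^{-\gamma_1^-}P_0\le P_k\le e^{\gamma_1^+}P_0$ for all $t$. Dividing by $t$ and letting $t\to\infty$ shows that $\|A_kg\|\asymp\|A_0g\|$. Both ranges are dense, so $A_k=TA_0$ with $T$ bounded and invertible. This means that $R_k=TR_0$.

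The same limit, taken on $j$-dimensional subspaces on which $A_0$ is injective, gives

$$\min_{0\ne x\in E'}\big(\|Tx\|^2/\|x\|^2\big)^{\pm1}\le e^{\gamma_j^\pm}$$

for every $j$-dimensional subspace $E'$ of the range of $A_0$. By density this holds for all $j$-dimensional $E'\subset\mathcal H$. The min–max principle and (4) now show that $\log T^*T$ is Hilbert–Schmidt, and hence so is $T^*T-I$.

Let $g_t$ attain $D_k(t)$. We have $A_0m_0=A_km_k=t\Gamma(I+t\Gamma)^{-1}r\to r$, and $t\|A_i(g_t-m_i)\|^2\le D_k(t)$ for $i=0,k$. Along our sequence, both $A_0g_t$ and $TA_0g_t$ therefore tend to $r$. Thus $Tr=r$.

For (ii), Lemma 3 gives $\Psi_k/\phi\to\mathbb P(\mathcal E\ge\Delta_k)=\mathbb E\min(1,e^{-\Delta_k})$. □

### 3.4. The Covariance Threshold

**Theorem 2.** *(i) Assume (H1) and $\lambda_1<\infty$. If (1) holds, there is no clustering at any $r\in\mathcal R$ and any lag. Without (1), there is no clustering at almost every $r$, for the law of $R_0$.*

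*(ii) Let $\epsilon_k\in(0,1]$ be nonincreasing, with $\sum(\log\epsilon_k)^2/k^2<\infty$. There is a sequence satisfying (H1), (H2) and $\lambda_k=O(\epsilon_k)$ that clusters at $0$ at every lag.*

**Proof of Theorem 2.** The main step is a lower bound on the covariances.

**Lemma 4.** *Assume (H1) and $\lambda_1<\infty$, and put $\Lambda=1+\lambda_1/\ell_1$. For every lag $k$ and every $m\ge1$,*

$$\lambda_m\ge\frac{\ell_1}{2\sqrt m}\exp\Big(-2\Lambda\sum_{j\le m}\gamma_j^-\Big).$$

(i) If clustering occurs, then (4) holds. Since $\lambda_m\le\lambda_1$, Lemma 4 gives

$$\frac{|\log\lambda_m|}m\le \frac{C+\log m}m+\frac{2\Lambda}m\sum_{j\le m}\gamma_j^- .$$

By Hardy's inequality the right side is square summable, so (1) fails.

In general, the operator $T$ of Theorem 1 is determined by the lag. It is not the identity, because $\lambda_1<\infty$. The centres in $\mathcal R$ at which clustering occurs thus lie in countably many proper closed subspaces. These are null sets because $\Gamma$ is injective.

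(ii) Put

$$\chi_k=\max\{\log(1/\epsilon_k),k^{1/4}\},\qquad d_k=\sum_{j\ge k}\chi_j/j^2,\qquad w(k)=d_1+\dots+d_k .$$

The dual Hardy inequality gives $\sum d_k^2<\infty$. As $d_k$ decreases to $0$, the function $w$ is increasing, subadditive and $o(k)$. Also $w(k)\ge kd_k\ge\chi_k$.

Index the basis by $\mathbb Z$, fix $N\ge1$, and take independent standard normal variables $\xi_j$. Define

$$R_i=\sum_{j\in\mathbb Z}\pi_j\xi_{i+j}e_j,\qquad \pi_j=\exp\Big(-3\sum_{N<l\le|j|}d_l\Big), \tag{5}$$

and let $S_i=0$. By subadditivity,

$$\lambda_{0,k}=\sum_j\pi_j\pi_{j-k}\le e^{6w(N)}e^{-2w(k)}\sum_je^{-w(|j|)}.$$

Hence $\lambda_k=O(e^{-w(k)})$, which gives (H2) and $\lambda_k=O(\epsilon_k)$.

We have $R_k=TR_0$ for the weighted shift $Te_j=(\pi_{j-k}/\pi_j)e_{j-k}$. The triangle inequality in $\ell^2$ gives

$$\|\log T^*T\|_{HS}\le9k\Big(\sum_{l>N}d_l^2\Big)^{1/2}. \tag{6}$$

So Theorem 1(ii) applies at every lag. □

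### 3.5. Asymptotic Normality of the Conditional Distribution and Hazard Estimators

**Theorem 3.** *Assume (H1)–(H5), and that $(R_i)$ does not cluster at $r$ at any lag. The last condition is automatic under (1). Then, each with its own choice of $\omega$ in (H5),*

$$\frac{\hat F^r(s)-F^r(s)}{\hat V_F^{1/2}}\xrightarrow{D}\mathcal N(0,1),\qquad \frac{\hat Z^r(s)-Z^r(s)}{\hat V_Z^{1/2}}\xrightarrow{D}\mathcal N(0,1).$$

**Proof of Theorem 3.** Take $h=h_K$ and rescale the weights to $X_i=(th^2/2)^pK_i$. By (H4),

$$X_i\asymp U_i^p\,\mathbf 1\{U_i\ge0\}, \tag{7}$$

with constants depending only on $K$. Lemma 1 gives $\mathbb EX_0^j\asymp\phi$ for each $j\ge1$. The next two lemmas hold whether or not clustering occurs.

**Lemma 5.** *Under (H1), there is $c_0\in(0,1]$ such that, for small $h$ and all $k\ge1$,*

$$\Pi_k(t)\le C(\lambda_k+\phi^{c_0}),\qquad 1/h\le t\le\phi^{-C}.$$

**Lemma 6.** *Assume (H1), (H2), (H4) and $h\to0$. Let $G=G_n$ be uniformly bounded functions, and let $\omega=\omega_n\in(0,1]$. Suppose that, for all $k\ge1$,*

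$$\mathrm{Lip}(G)\le\phi^{-C},\qquad \mathbb E(|G(S_0)|\mid R_0,R_k)\le C\omega,\qquad n\le\phi^{-C},\qquad n\omega\phi\to\infty .$$

*Put $Y_i=X_iG(S_i)$ and $v=\mathbb EY_0^2$. Then $\sum(Y_i-\mathbb EY_i)=O_P(\sqrt{n\omega\phi})$. If also $v\ge c\,\omega\phi$, then along any subsequence on which $\mathbb EY_0Y_k/v\to\rho_k$ for every $k\ge1$,*

$$(nv)^{-1/2}\sum_{i\le n}(Y_i-\mathbb EY_i)\xrightarrow{D}\mathcal N(0,\tau^2),\qquad \tau^2=1+2\sum_{k\ge1}\rho_k .$$

By (H5) and Lemma 5, $n\le\phi^{-C}$. Apply Lemma 6 with $G=1$ and $\omega=1$ to the kernels $K$ and $K^2$. This gives $\sum X_i^j/(n\mathbb EX_0^j)\to1$ in probability for $j=1,2$.

For the distribution function and the density, take respectively

$$G(y)=H\Big(\frac{s-y}{h_H}\Big)-F,\ \ \omega=1;\qquad G(y)=H'\Big(\frac{s-y}{h_H}\Big)-h_Hf,\ \ \omega=h_H .$$

Then $\sum Y_i/\sum X_i$ equals $\hat F-F$ and $h_H(\hat f-f)$ respectively. Conditioning on $R_0$ and changing variables, (H3) and (H4) give

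$$\mathbb EY_0=O(\omega\phi\beta_n),\qquad \frac v{\omega\,\mathbb EX_0^2}\to F(1-F)\quad\text{and}\quad f\int H'^2\ \text{ respectively}.$$

Thus Lemma 6 applies, and the bias is negligible by (H5). For the hazard, use

$$\hat Z-Z=\frac{(\hat f-f)+Z(\hat F-F)}{1-\hat F},\qquad \hat F-F=O_P\big((n\phi)^{-1/2}+\beta_n\big)=o_P\big((nh_H\phi)^{-1/2}\big).$$

By Slutsky's lemma, along subsequences as in Lemma 6,

$$\text{each studentized statistic converges in law to its own }\mathcal N(0,\tau^2). \tag{8}$$

Without clustering, $\mathbb E|Y_0Y_k|\le C\omega(\mathbb EX_0^4)^{1/2}\Psi_k^{1/2}=o(\omega\phi)$. So $\rho_k=0$ for all $k$ along the whole sequence, and $\tau=1$. □

**Remark 1.** Suppose that each pair $(S_0,S_k)$ has a bounded joint density given $(R_0,R_k)$. Then $\mathbb E|Y_0Y_k|=O(h_H^2\phi)$ for the density estimator, so the hazard statement holds even if clustering occurs. The counterexample below therefore uses responses with ties.

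## 4. Confidence Bands

Let $u_\zeta$ be the standard normal quantile of order $1-\zeta/2$. The pointwise bands of the kind proposed in [1] are $\hat F\pm u_\zeta\hat V_F^{1/2}$ and $\hat Z\pm u_\zeta\hat V_Z^{1/2}$.

**Theorem 4.** *Fix $\zeta\in(0,1)$ and kernels satisfying (H4).*

*(i) Under (H1)–(H3), (H5) and (1), both bands have asymptotic coverage $1-\zeta$.*

*(ii) Let $(\epsilon_k)$ be as in Theorem 2(ii), and let $\delta>0$. There is a model satisfying (H1)–(H3) at $r=0$ and every $s$, with $\lambda_k=O(\epsilon_k)$, in which the upper limit of the coverage of each band at $r=0$ is below $\delta$, for all bandwidths satisfying (H5).*

**Proof of Theorem 4.** Part (i) follows from Theorem 3.

For (ii), fix an integer $k_0$ and take the regressors (5). By (6), $\Delta_k\to0$ in probability as $N\to\infty$. Choose $N$ so that $\mathbb P(|\Delta_k|<1)\ge1/2$ for all $k\le k_0$.

Independently of the regressors, let $(S_i)$ be the stationary Markov chain that keeps its value with probability $\varrho=2^{-1/k_0}$ and otherwise draws a fresh standard normal value. Its transition law is stochastically increasing. By the quantile transform, any finite stretch of the chain is a nondecreasing function of independent variables, so the chain is associated. The identity

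$$\mathrm{Cov}(f,g)=\mathbb E\,\mathrm{Cov}(f,g\mid S)+\mathrm{Cov}(\mathbb E(f\mid S),\mathbb E(g\mid S))$$

then shows that $(W_i)$ is quasi-associated. The responses add $\varrho^k$ to $\lambda_{0,k}$. Since $w(k)=o(k)$, we still have $\lambda_k=O(e^{-w(k)})$. Assumption (H3) holds by independence.

For either function $G$ used above, $\mathbb EG(S_0)G(S_k)\ge\varrho^k\,\mathbb EG(S_0)^2$. Hence

$$\mathbb EY_0Y_k/v\ge\varrho^k\,\mathbb EX_0X_k/\mathbb EX_0^2\ge0 .$$

Restrict the expectation $\mathbb EX_0X_k$ to the event $\{U_0>2,\ |U_0-U_k|<1\}$. By (7) and Lemmas 1 and 3, for $k\le k_0$ the lower limit of $\mathbb EY_0Y_k/v$ is at least a constant $c_K>0$ that depends only on $K$.

All these ratios lie in $[0,1]$, so every subsequence has a further subsequence along which they all converge. There (8) holds with $\tau^2\ge1+2c_Kk_0$. The upper limit of the coverage is therefore at most $\mathbb P(|\mathcal N(0,1)|\le u_\zeta(1+2c_Kk_0)^{-1/2})$, which is below $\delta$ for large $k_0$. □

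## 5. Two Examples

Both examples satisfy (P5) of [1] and are covered by Theorem 3, but they violate the usual joint concentration hypotheses.

**A moving average.** The simulation in [1] adds $m$ consecutive independent Gaussian quadratic polynomials. Replace these by centred Gaussian curves with injective covariance, such as Brownian motions, and take $m\ge2$. Let $S_i=\langle\theta,R_i\rangle+\varepsilon_i$ with independent standard normal errors. In the eigenbasis of $\Gamma$, (H1)–(H3) hold at every $r\in\mathcal R$, and $\lambda_k=0$ for $k\ge m$.

The standardized scores of $(R_0,R_1)$ form independent pairs with correlation $\rho=1-1/m$. When both curves lie in $B(0,h)$, the first $N$ pairs are $O(h)$. Their density there is $(1-\rho^2)^{-N/2}(1+o(1))$ times the density of uncorrelated pairs.

Making these pairs uncorrelated gives a centred Gaussian law with the same two marginals. Royen's theorem [19] states that symmetric convex sets are positively correlated under any such law. Therefore $\liminf\Psi_1(0,h)/\phi_0(h)^2\ge(1-\rho^2)^{-N/2}$ for every $N$. The ratio tends to infinity, so (P6) fails.

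**A sliding window.** In (5), take instead $\pi_j=2^{-|j|}$, with independent standard normal responses. Then $\lambda_k=O(k2^{-k})$. Also $\|R_1\|\le2\|R_0\|$, so $\Psi_1(0,h)\ge\phi_0(h/2)$.

Equation (3) gives $th^2\asymp\log t$. Formula (A3) below gives $\log(1/\phi_0(h))\sim(\log t)^2/(2\log4)$. It follows that

$$\Psi_1(0,h)=\phi_0(h)^{1+o(1)} .$$

No condition of the form $\Psi_k=O(\phi^{1+\epsilon})$ holds, although $\Psi_k=o(\phi)$ by Theorem 2.

## 6. Conclusions and Perspectives

For Gaussian regressors of infinite rank and centres in $\mathcal R$, condition (1) is the exact requirement on the decay rate that excludes clustering at all centres. Under (H2)–(H5), it replaces the joint concentration hypothesis in the central limit theorem. When (1) fails, clustering can occur, but only for deterministic linear dynamics and on a null set of periodic centres.

We have not treated centres outside $\mathcal R$, non-Gaussian regressors, or almost complete rates. Theorem 1(ii) gives the exact clustering probability only at the mean curve.

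## Appendix A

**Proof of Lemma 1.** Let $X$ be a centred Gaussian vector in a Hilbert space, let $x$ be a point, and put $U=\frac t2(h^2-\|X-x\|^2)$. Let $\tilde{\mathbb P}$ have density $e^U/\mathbb Ee^U$. Define $a_j$ from the eigenvalues of $X$ as in Section 3.1, and put $\alpha^2=\sum a_j^2$.

Under $\tilde{\mathbb P}$, the eigen-coordinates of $\sqrt t(X-x)$ are independent and normal, with variances $a_j$ and means $-\sqrt t\,x_j(1-a_j)$. For $\alpha\ge2$, Bernoulli's inequality gives

$$|\tilde{\mathbb E}e^{iyU}|\le\prod_j(1+a_j^2y^2)^{-1/4}\le(1+y^2)^{-\alpha^2/4}\le(1+\alpha^2y^2/4)^{-1}. \tag{A1}$$

So $U$ has a density $\tilde p\le1/\alpha$ under $\tilde{\mathbb P}$, and

$$\mathbb E\vartheta(U)=\mathbb Ee^U\int\vartheta(v)e^{-v}\tilde p(v)\,dv. \tag{A2}$$

First take $X=R_0$ and $x=r$. Then $\alpha\to\infty$, and (3) says that $\tilde{\mathbb E}U_0=0$. The tilted variance is

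$$\sigma^2=\sum_j a_j^2\{\tfrac12+z_j^2(1-a_j)\}.$$

Since $a_j$ decreases and $r\in\mathcal R$, summation by parts gives $\sum a_j^2z_j^2\le C\alpha^2$. Hence $\sigma\asymp\alpha$. Furthermore, uniformly in $t$ as $y\to0$,

$$\log\tilde{\mathbb E}e^{iyU_0}=\frac12\sum_j\Big\{ia_jy-\log(1+ia_jy)-\frac{z_j^2a_j^2(1-a_j)y^2}{1+ia_jy}\Big\}=-\frac{\sigma^2y^2}2(1+O(y)).$$

Thus $U_0/\sigma$ is asymptotically standard normal under $\tilde{\mathbb P}$. Fourier inversion, dominated by (A1), gives $\sigma\tilde p(v)\to(2\pi)^{-1/2}$ for each $v$, boundedly. Now (A2) yields the two assertions about $U_0$, and also

$$\phi\sim\frac{\mathbb Ee^{U_0}}{\sigma\sqrt{2\pi}},\qquad -\log\mathbb Ee^{U_0}=\frac12\sum_j\{\log(1+t\ell_j)-a_j+z_j^2a_j^2\}. \tag{A3}$$

The second formula is the Gaussian integral combined with (3).

Next take $X=(R_0,R_k)/\sqrt2$ and $x=(r,r)/\sqrt2$, so that $U=(U_0+U_k)/2$. The nonzero eigenvalues of $X$ are those of $\frac12(A_0^*A_0+A_k^*A_k)$, which dominates $\frac12A_0^*A_0$. So its value of $\alpha$ is at least half that of $R_0$. By (A2) and (A3),

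$$\mathbb E\vartheta(U)\le C\phi I(\vartheta)\,\mathbb Ee^U/\mathbb Ee^{U_0}.$$

If $X$ has covariance $AA^*$, the Gaussian integral can be written

$$\mathbb Ee^{-t\|X-x\|^2/2}=\det(I+tA^*A)^{-1/2}\exp\Big(-\frac12\min_g\{\|g\|^2+t\|Ag-x\|^2\}\Big).$$

Also $\|g\|^2+t\|A_ig-r\|^2$ equals $P_i[g-m_i]$ plus a constant that does not depend on $i$. Hence $\mathbb Ee^U/\mathbb Ee^{U_0}=\Pi_k(t)e^{-D_k(t)/4}$. □

**Proof of Lemma 2.** The operator $P_0^{-1/2}P_kP_0^{-1/2}$ is a trace class perturbation of the identity on an infinite-dimensional space. By the min–max principle, $\gamma_j^\pm(t)\ge0$, and the eigenvalues $\mu\ne1$ of this operator are the numbers $e^{\gamma_j^+(t)}$ and $e^{-\gamma_j^-(t)}$ that differ from $1$. Their product is $\det P_k/\det P_0=1$. Therefore

$$\Pi_k^{-2}=\prod\frac{1+\mu}2=\prod\frac{1+\mu}{2\sqrt\mu},$$

which is the stated formula.

For $x,y>0$, $\theta>0$ and $b\ge0$,

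$$\frac{\theta x+b}{\theta y+b}\le\max\Big(1,\frac xy\Big). \tag{A4}$$

If $t'<t$, then $P_i(t')=\theta P_i(t)+(1-\theta)I$ with $\theta=t'/t$. So (A4) gives the monotonicity. □

**Proof of Lemma 3.** Let $B=T^*T-I$, $\mathsf a=t\Gamma(I+t\Gamma)^{-1}$ and $J=\mathsf a^{1/2}B\mathsf a^{1/2}$. Under the measure tilted by $e^{U_0}$, we may represent $\sqrt tR_0$ as $\sum\sqrt{a_j}\,\eta_j\psi_j$, with the same $\eta_j$ for all $t$. Then

$$U_0=-\frac12\sum_j a_j(\eta_j^2-1),\qquad \Delta:=U_0-U_k=\frac12\sum_{i,j}J_{ij}(\eta_i\eta_j-\delta_{ij})+\frac12\mathrm{tr}J .$$

Since $\mathsf a^{1/2}\to I$ strongly, $J\to B$ in Hilbert–Schmidt norm. Also $\det(I+J)=\det P_k/\det P_0=1$. Continuity of the Carleman determinant therefore gives

$$\mathrm{tr}J=-\log\det{}_2(I+J)\to\sum_j\{\kappa_j-\log(1+\kappa_j)\}.$$

So $\Delta$ converges in $L^2$ to a variable with the law of $\Delta_k$. This limit can be approximated by functions of finitely many $\eta_j$, and finitely many $\eta_j$ contribute negligibly to $U_0/\sigma$. Hence $U_0/\sigma$ and $\Delta$ are asymptotically independent.

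Let $\varphi(x,y)=\tilde{\mathbb E}e^{ixU_0+iy\Delta}$, and let $\mathsf s_j(\cdot)$ denote singular values. Then $|\varphi(x,y)|=\prod_j(1+\mathsf s_j(yJ-x\mathsf a)^2)^{-1/4}$. Weyl's inequality gives $|x|a_{2j-1}\le\mathsf s_j(yJ-x\mathsf a)+|y|\mathsf s_j(J)$, so

$$1+x^2a_{2j-1}^2/2\le\big(1+\mathsf s_j(yJ-x\mathsf a)^2\big)\big(1+y^2\mathsf s_j(J)^2\big).$$

Since $\sum a_{2j-1}^2\ge\alpha^2/2$, we obtain as in (A1), for large $t$,

$$|\varphi(x,y)|\le e^{y^2\|B\|_{HS}^2/4}(1+\alpha^2x^2/16)^{-1}.$$

By Fourier inversion in $x$, the measure $\tilde{\mathbb E}[e^{iy\Delta};U_0\in dv]$ has a density $\tilde p_y$, and $\sigma\sqrt{2\pi}\,\tilde p_y(v)\to\mathbb Ee^{iy\Delta_k}$ boundedly. Undoing the tilt and using (A3), we get

$$\mathbb E\big(e^{ixU_0+iy\Delta}\mid U_0\ge0\big)\to\mathbb Ee^{iy\Delta_k}\int_0^\infty e^{ixv-v}dv. \qquad\square$$

**Proof of Lemma 4.** We write the proof for $k=1$. For general $k$, multiply all time indices by $k$. We may assume that $\Sigma=\sum_{j\le m}\gamma_j^-$ is finite.

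*Step 1: a subspace on which $A_1,\dots,A_m$ are jointly large and $A_{2m}$ is small.* Let $v_j=A_j^*\psi_1/\sqrt{\ell_1}$ for $1\le j\le m$. These are unit vectors of $\mathcal G$. Their Gram matrix $\mathsf G$ has trace $m$, and its row sums show that $\|\mathsf G\|\le\Lambda$. If $d$ of its eigenvalues are at least $1/2$, then $m\le d\Lambda+m/2$. So $d\ge m/(2\Lambda)$.

Let $E$ consist of the vectors $g=\sum x_jv_j$ with $x$ in the span of the corresponding eigenvectors. Then $\dim E=d$. For $g\in E$,

$$\|g\|^2=x^\top\mathsf Gx\ge\tfrac12|x|^2,\qquad \sum_j\langle g,v_j\rangle^2=x^\top\mathsf G^2x\ge\tfrac12\|g\|^2 .$$

Moreover, $\|A_jg\|^2\ge\ell_1\langle g,v_j\rangle^2$, and

$$\|A_{2m}g\|\le\ell_1^{-1/2}\sum_{j\le m}|x_j|\lambda_{2m,j}\le\ell_1^{-1/2}|x|\lambda_m .$$

Consequently, on $E$,

$$\frac1m\sum_{j\le m}P_j[g]\ge\frac{t\ell_1}{2m}\|g\|^2,\qquad P_{2m}[g]\le\Big(1+\frac{2t\lambda_m^2}{\ell_1}\Big)\|g\|^2. \tag{A5}$$

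*Step 2: a chain between these two forms.* For $1\le i\le2m$, put

$$M_i=\frac1m\sum_{j\le m}P_{\max(i,j)} .$$

The two forms in (A5) are $M_1$ and $M_{2m}$. With $\theta=\min(i,m)/m$, we have $M_i=\theta P_i+B_i$ and $M_{i+1}=\theta P_{i+1}+B_i$ for the same operator $B_i\ge0$.

By stationarity, the pair $(P_i,P_{i+1})$ is unitarily equivalent to $(P_0,P_1)$. By (A4) and the min–max principle, the $j$th largest eigenvalue of the form $M_i|_E$ relative to $M_{i+1}|_E$ is at most $e^{\gamma_j^-}$. Since $d\le m$,

$$\log\det M_i|_E-\log\det M_{i+1}|_E\le\Sigma .$$

Sum over $i$ and use (A5):

$$\log\frac{t\ell_1/(2m)}{1+2t\lambda_m^2/\ell_1}\le\frac{2m\Sigma}d\le4\Lambda\Sigma .$$

Letting $t\to\infty$ gives $\lambda_m>0$ and $\ell_1^2/(4m\lambda_m^2)\le e^{4\Lambda\Sigma}$. □

**Proof of Lemma 5.** Put

$$\Theta(t)=\frac{\det(I+t\Gamma)^{1/2}}{\det(I+t\Gamma/2)}=\exp\Big(-\frac12\sum_jL(t\ell_j)\Big),\qquad L(x)=\log\Big(1+\frac{x^2}{4(1+x)}\Big).$$

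Keeping only $j=1,2$ shows that $\Theta(t)\le C/t$ for all $t>0$.

Compute the determinant through the covariance of $(R_0,R_k)$ on $\mathcal H^2$, and take a Schur complement. This gives

$$\det\tfrac12(P_0+P_k)=\det(I+t\Gamma/2)^2\det(I-MM^*),$$

where $M=\frac t2(I+t\Gamma/2)^{-1/2}A_0A_k^*(I+t\Gamma/2)^{-1/2}$. If $t\lambda_k\le1$, then $\|M\|_{HS}\le1/2$. The last determinant is then at least $3/4$, so $\Pi_k(t)\le2\Theta(t)$. By Lemma 2, $\Pi_k$ is nonincreasing. Hence, for all $t$,

$$\Pi_k(t)\le2\Theta(\min(t,1/\lambda_k))\le2\Theta(t)+C\lambda_k .$$

On $(0,\infty)$ we have $L(x)\asymp\log(1+x)-x/(1+x)$ and $L(x)\ge cx^2/(1+x)^2$. Together with (A3), $\sigma\asymp\alpha$ and $\sum a_j^2z_j^2\le C\alpha^2$, this gives $\log(1/\phi)\asymp\log(1/\Theta(t))$ at $t=t(h)$. So $\Theta(t)\le\phi^{c_0}$ and $t\le C/\Theta(t)\le\phi^{-C}$. Finally, (3) gives $th^2\ge\sum a_j\to\infty$, so $t\ge1/h$. □

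**Proof of Lemma 6.** Write $q=\omega\phi$. For large $n$, $q\ge1/n\ge\phi^C$. By (7) and the inequality between geometric and arithmetic means, $X_0X_k\le C\vartheta((U_0+U_k)/2)$ with $\vartheta(x)=x^{2p}\mathbf 1\{x\ge0\}$. Lemmas 1 and 5 then give

$$\mathbb E|Y_0|^j\le Cq\quad(j=1,2,3),\qquad \mathbb E|Y_0Y_k|\le Cq(\lambda_k+\phi^{c_0}). \tag{A6}$$

*Smoothing.* Let $Y_i'=Y_i\min(1,nU_i)$. Then $|Y_i-Y_i'|\le C\mathbf 1\{0\le U_i\le1/n\}$, and by Lemma 1 this event has probability at most $C\phi/n$. So $\mathbb E\sum|Y_i-Y_i'|\to0$ and $\mathbb E(Y_0-Y_0')^2=o(q)$.

We may therefore replace $Y_i$ by $Y_i'$, and we drop the prime. This preserves (A6) and the limits $\rho_k$. The new $Y_i$ vanishes on the boundary of the ball. By Lemma 5, it is a bounded Lipschitz function of $W_i$ with constant at most $\phi^{-C}$.

*Variances.* Let $b=\lfloor\phi^{-c_0/2}\rfloor$ and $b'=\lfloor\phi^{-c_0/4}\rfloor$. Then $b'/b$, $b/n$, $b\phi^{c_0}$ and $bq$ all tend to $0$. By (H2), $\lambda_{b'}$ is smaller than every power of $\phi$.

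Use (A6) for $k\le b$ and (2) for $k>b$. This gives $\sum_k|\mathrm{Cov}(Y_0,Y_k)|\le Cq$, which proves the first assertion. Under the additional hypotheses, (A6) and $\sum\lambda_k<\infty$ also give

$$\mathrm{Var}(Y_1+\dots+Y_b)/(bv)\to\tau^2 .$$

*Blocks.* Divide $\{1,\dots,n\}$ into blocks of length $b$ separated by gaps of length $b'$. The gaps and the final remainder contain $o(n)$ indices, so their sum has variance $o(nv)$.

Apply (2) successively to the real and imaginary parts of the exponentials of the block sums, as in [6]. The characteristic function at $x$ of the normalized sum of the blocks differs from the product of the individual characteristic functions by at most $Cx^2\phi^{-C}\lambda_{b'}/v$. This tends to $0$, so the blocks may be treated as independent.

*Lindeberg's condition.* Let $Q=\sum_{i\le b}|Y_i|$ and fix $k_0$. For each $i\le b$, write $Q=Q_i'+Q_i''$, where $Q_i'$ collects the indices within distance $k_0$ of $i$. Considering which part is larger gives

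$$Q\,\mathbf 1\{Q>x\}\le4Q_i'^2/x+2Q_i'' .$$

Multiply by $|Y_i|$ and sum over $i$. By Hölder's inequality and (A6),

$$\mathbb E[Q^2;Q>x]\le Cbq\Big(\frac{k_0^2}x+\sum_{k>k_0}\lambda_k+b\phi^{c_0}\Big).$$

Take $x=\varepsilon\sqrt{nv}$, which tends to infinity. Letting $n\to\infty$ and then $k_0\to\infty$ shows that this expectation is $o(bv)$. Centring changes a block sum by at most $Cbq\to0$. Lindeberg's condition therefore holds, and the lemma follows. □
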